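\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\T}{{\intercal}}
\newcommand{\g}[1]{\mathbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\HR}{H\"usler--Reiss}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of the uniform small-time approximation\\ for multivariate L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

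\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Br\"uck, Engelke and Volgushev that the law of a multivariate L\'evy process at time $t$ differs from $t$ times its L\'evy measure by $O(t^2)$, uniformly over rectangles away from the origin.
The proof rests on Taylor's formula and Markov's inequality and uses no stochastic calculus.
It works under weaker assumptions and yields an explicit constant.
As an application, we obtain the small-time bound and the second order condition for \HR{} L\'evy processes by scaling arguments.
\end{abstract}

\section{Introduction}

The jumps of an $\R^d$-valued L\'evy process $\g L=(\g L(t))_{t\geq 0}$ are governed by its L\'evy measure $\Lambda$: up to time $t$, the expected number of jumps that fall into a set $R$ is $t\Lambda(R)$. Data consist of increments rather than jumps, and inference on $\Lambda$ therefore often relies on a bound
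\begin{align}\label{eq:intro}
\big| P\{\g L(t)\in R\}-t\Lambda(R)\big|\leq Ct^2
\end{align}
that is uniform over a class of sets $R$ away from the origin. Such bounds control the bias in the estimation of L\'evy densities \citep{fl2011}, of L\'evy copulas \citep{bv2013} and of graphical models for stable processes \citep{bev2026}.

The classical approach to~\eqref{eq:intro} writes $\g L$ as the sum of a process $\g X$ with small jumps and a compound Poisson process with L\'evy measure $\nu$, and conditions on the number of jumps of the latter \citep{rw2002,flh2009}. The delicate case is that of exactly one jump, where one has to show
\begin{align}\label{eq:key}
\e\, g(\g X(t))=g(\g 0)+O(t),\qquad g(\g u):=\nu(R-\g u).
\end{align}
For $d=1$, \citet{flh2009} obtain this, and expansions of any order, from It\^o's formula. They also give a more direct argument for the second order term, and the univariate bound is proved for locally Lipschitz densities in \citet[Proposition~2.1]{fl2011} and, with explicit constants in the symmetric case, in \citet[Theorem~5]{dm2020}. The multivariate proofs go through It\^o's formula. \citet[Lemma~4.3]{bv2013} consider bivariate processes with positive jumps. \citet{bev2026} point out that the hypotheses of that lemma do not make $g$ twice continuously differentiable. They introduce conditions that do, and prove~\eqref{eq:intro} in every dimension and for all rectangles. This is their Theorem~4.1, the central theoretical result of their paper, and we know of no other proof of it.

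In this work, we prove that theorem without second derivatives of $g$ and without following the process in time. The derivative $\partial_j g$ is the difference between the integrals of the density of $\nu$ over two opposite faces of the shifted rectangle, and these integrals are easily seen to be Lipschitz in the shift. Hence $g$ equals its tangent plane up to a quadratic error. Since the mean and the variance of $\g X(t)$ are proportional to $t$, taking expectations gives~\eqref{eq:key}.

This removes It\^o's formula, the martingale arguments for its terms, and the proof that second derivatives exist and are continuous. The domination hypothesis that serves the latter proof is not needed either. Moreover, all rectangles and all $t>0$ are treated at once. The complete argument is in Appendix~\ref{app:main}; the only result on L\'evy processes that it quotes is the L\'evy--Khintchine formula, for characteristic and for moment generating functions.

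Several ingredients are taken from earlier work. We keep the classical decomposition, and we bound the tail of $\g X(t)$ by the usual exponential Markov inequality \citep[Section~26]{sato}. The face integrals and the quantities that control them appear in \citet{bev2026} as first derivatives and as bounds on second derivatives. The idea of treating a small-time bias like the bias of a kernel estimator is used for $d=1$ by \citet{nrst2016}.

Finally, we return to the \HR{} L\'evy processes for which the bound was developed. Their homogeneity gives short proofs that they satisfy the assumptions, and that they obey the second order condition on which the graph estimators of \citet{bev2026} are based.

\section{Background}

We write $V=\{1,\dots,d\}$ and use bold letters for vectors, with inequalities understood component-wise. The $j$th unit vector is $\g e_j$, and $\g x_{\setminus I}$ is the vector $\g x$ without the components in $I\subseteq V$. We set $B_\infty(\delta)=(-\delta,\delta)^d$. A rectangle is a product $J_1\times\dots\times J_d$ of non-empty intervals, which may be unbounded and may or may not contain their endpoints. The univariate and bivariate margins of a function $h\geq 0$ on $\R^d$ are
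\[
h_j(x_j)=\int h(\g x)\,\rmd\g x_{\setminus j},\qquad h_{i,j}(x_i,x_j)=\int h(\g x)\,\rmd\g x_{\setminus\{i,j\}},\quad i\neq j,
\]
where an integral over no variables is its integrand.

\subsection{L\'evy processes}

By the L\'evy--Khintchine formula, L\'evy processes correspond to triplets $(\bm\tau,\Sigma,\Lambda)$ of a drift, a covariance matrix and a measure on $\R^d\setminus\{\g 0\}$ that integrates $1\wedge\|\g x\|^2$, through
\[
\e\, e^{i\g z^\T\g L(t)}=\exp\Big\{ it\g z^\T\bm\tau-\frac t2\g z^\T\Sigma\g z+t\int\big(e^{i\g z^\T\g x}-1-i\g z^\T\g x\id_{\{\|\g x\|\leq1\}}\big)\Lambda(\rmd\g x)\Big\}.
\]
For a finite measure $\nu\leq\Lambda$, splitting the term $t\int(e^{i\g z^\T\g x}-1)\nu(\rmd\g x)$ off the exponent gives
\begin{align}\label{eq:split}
\g L\overset{d}{=}\g X+\g Y,
\end{align}
where $\g X$ is a L\'evy process with L\'evy measure $\Lambda-\nu$, and $\g Y$ is an independent compound Poisson process with rate $K=\nu(\R^d)$ and jump law $\nu/K$. If $K=0$, then $\g Y=\g 0$.

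If the L\'evy measure $\mu$ of a real-valued L\'evy process $X$ has bounded support, the formula extends to the moment generating function \citep[Theorem~25.17]{sato}: there are $m\in\R$ and $\sigma^2\geq0$ such that, for all $\theta\in\R$,
\begin{align}\label{eq:mgf}
\e\, e^{\theta X(t)}=e^{t\kappa(\theta)},\qquad \kappa(\theta)=m\theta+\frac{\sigma^2\theta^2}{2}+\int\big(e^{\theta x}-1-\theta x\big)\mu(\rmd x).
\end{align}
In particular, $X(t)$ has mean $t\kappa'(0)$ and variance $t\kappa''(0)$.

\subsection{\HR{} L\'evy processes}

The following model is only needed for the application in Section~\ref{sec:app}. The \HR{} exponent measure $\Lambda_{\rm HR}$ on $(0,\infty)^d$ has density
\[
\lambda_{\rm HR}(\g y)=c_\Theta\exp\Big\{-\frac12(\log\g y)^\T\Theta\log\g y+\g r_\Theta^\T\log\g y\Big\}\prod_{i\in V}y_i^{-1-1/d};
\]
see \citet{hr1989} and \citet{hes2025}. The precision matrix $\Theta$ is positive semi-definite with kernel spanned by $\g 1=(1,\dots,1)$. The vector $\g r_\Theta\perp\g 1$ and the constant $c_\Theta$ are such that $\Lambda_{\rm HR}(y_i>z)=1/z$ for all $i\in V$ and $z>0$. The density is homogeneous of degree $-(d+1)$.

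Fix $\alpha_i\in(0,2)$, $c_i^\pm>0$ and a weight $\gamma_{\g o}\geq0$ for each sign vector $\g o\in\{-1,1\}^d$. The \HR{} L\'evy process of \citet{bev2026} has an arbitrary drift, no Brownian part, and at a point $\g x$ with sign vector $\g o$ the L\'evy density
\begin{align}\label{eq:HRdens}
\lambda(\g x)=\gamma_{\g o}\,\lambda_{\rm HR}(\g y)\prod_{i\in V}\frac{\alpha_iy_i}{|x_i|},\qquad y_i=\frac{|x_i|^{\alpha_i}}{c_i^{o_i}}.
\end{align}
We set $\lambda=0$ on the coordinate hyperplanes. The normalization of the weights in that paper plays no role here.

\section{A uniform small-time bound}

We require that the L\'evy measure agrees, outside a cube, with a finite measure whose density is Lipschitz in an integrated sense.

\begin{ass}\label{ass:main}
For a given $\eps>0$, there is a finite measure $\nu(\rmd\g x)=h(\g x)\rmd\g x$, with $h\geq0$ Borel, such that $\nu\leq\Lambda$ with equality outside $B_\infty(\eps)$, and there is $M<\infty$ such that
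\begin{enumerate}
\item[(a)] all univariate and bivariate margins of $h$ are bounded by $M$;
\item[(b)] $\int|h(\g x+s\g e_j)-h(\g x)|\,\rmd\g x_{\setminus j}\leq M|s|$ for all $j\in V$ and $x_j,s\in\R$.
\end{enumerate}
\end{ass}

For $d=1$, the two conditions say that $h$ is bounded and Lipschitz. Under Assumption~\ref{ass:main}, each component of the process $\g X$ in~\eqref{eq:split} has its L\'evy measure concentrated on $[-\eps,\eps]$, so that the following quantities are finite:
\[
K=\nu(\R^d),\qquad m_j=\e X_j(1),\qquad v_j=\Var X_j(1),\qquad A=1+\max_{j\in V}\Big(\frac{|m_j|}{\eps}+\frac{v_j}{\eps^2}\Big).
\]

\begin{thm}\label{thm:main}
Let $\delta>0$, and let $\g L$ be a $d$-dimensional L\'evy process with arbitrary drift and covariance matrix whose L\'evy measure $\Lambda$ satisfies Assumption~\ref{ass:main} with $\eps=\delta/2$. Then, for all rectangles $R\subseteq B_\infty^\complement(\delta)$ and all $t>0$,
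\[
\big|P\{\g L(t)\in R\}-t\Lambda(R)\big|\leq Ct^2,\qquad C=K^2+eA^2+M\sum_{j\in V}\big(|m_j|+dv_j\big).
\]
\end{thm}

To compare this with \citet{bev2026}, we recall their Assumption~4.1. It asks for a L\'evy density $\lambda$ and, for every $\eps>0$, a smooth function $c_\eps$ with $\id_{B_\infty(\eps/2)}\leq c_\eps\leq\id_{B_\infty(\eps)}$ for which $h^{(\eps)}=(1-c_\eps)\lambda$ has the following properties. If $d=1$, then $(1-c_\eps)h^{(\eps)}$ is bounded and has a bounded continuous derivative. If $d\geq2$, then for all $j\in V$
\begin{enumerate}
\item[(i)] the univariate and bivariate margins of $h^{(\eps)}$ are bounded;
\item[(ii)] $h^{(\eps)}$ is continuous, and $\partial_jh^{(\eps)}$ exists and is continuous in $x_j$;
\item[(iii)] locally uniformly in $x_j$, the function $|\partial_jh^{(\eps)}|$ is dominated by an integrable function of $\g x_{\setminus j}$ whose univariate margins are locally bounded;
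\item[(iv)] $\sup_{x_j}\int|\partial_jh^{(\eps)}(\g x)|\,\rmd\g x_{\setminus j}<\infty$.
\end{enumerate}
These conditions imply Assumption~\ref{ass:main} for every $\eps>0$, and we recover their theorem in full.

\begin{cor}[{\citealp[Theorem~4.1]{bev2026}}]\label{cor:bev}
Let $\g L$ be a $d$-dimensional L\'evy process with arbitrary drift and covariance matrix whose L\'evy density satisfies the conditions just listed, where (iii) may be omitted. For every $\delta>0$ there is a constant $C$, depending only on $\delta$ and the law of $\g L$, such that~\eqref{eq:intro} holds for all rectangles $R\subseteq B_\infty^\complement(\delta)$ and all $t>0$.
\end{cor}

The weaker assumption also covers a perturbation for which the approach via It\^o's formula breaks down.

\begin{ex}
To show that $g$ in~\eqref{eq:key} can fail to be twice continuously differentiable, \citet{bev2026} add to a bivariate L\'evy density a product $f_1(x_1)f_2(x_2)$, where $f_2$ is a smooth bounded probability density with bounded derivative that vanishes on $(-\infty,1]$, and
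\[
f_1(x)=\id_{\{x>1\}}e^{-(x-1)}(x-1)^2\sin^2\{1/(x-1)\}.
\]
Both factors are bounded, integrable and Lipschitz, so their product satisfies (a) and (b). Adding it to a L\'evy density therefore preserves Assumption~\ref{ass:main}, and Theorem~\ref{thm:main} still applies.
\end{ex}

\begin{rem}
Condition (b) cannot simply be dropped. For the sum of an $\alpha$-stable process with $\alpha\in(1,2)$ and a compound Poisson process whose jump density is discontinuous, the error in~\eqref{eq:intro} can be of order $t^{1+1/\alpha}$; see \citet{marchal2009} and \citet{flh2009}.
\end{rem}

\section{Application}\label{sec:app}

The two results of this section are also due to \citet[Proposition~4.1 and Theorem~4.2]{bev2026}. Short proofs are given in Appendix~\ref{app:other}. The first shows that the small-time bound holds in their model.

\begin{prop}\label{prop:HR}
The L\'evy density~\eqref{eq:HRdens} satisfies all conditions listed before Corollary~\ref{cor:bev}, and hence Assumption~\ref{ass:main} for every $\eps>0$.
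\end{prop}

The second converts the small-time bound into a statement on the joint tail of an increment over a fixed time span. For $\emptyset\neq I\subseteq V$ and $\g x\in[0,\infty)^I$, let
\[
\ell_I(\g x)=\Lambda_{\rm HR}(y_i>1/x_i\ \forall i\in I).
\]

\begin{thm}\label{thm:second}
Let $\g L$ be a \HR{} L\'evy process, let $\Delta>0$, and let $\g o$ be a sign vector with $\gamma_{\g o}>0$. Let $\g Z$ have the law of $(o_iL_i(\Delta))_{i\in V}$ given that all its components are positive, and denote its marginal distribution functions by $F_i$. For every $0<\zeta<1\wedge\min_i\alpha_i^{-1}$ there is a constant $C$ such that
\[
\big|P\{F_i(Z_i)>1-qx_i\ \forall i\in I\}-q\,\ell_I(\g x)\big|\leq Cq^{1+\zeta}
\]
for all $\emptyset\neq I\subseteq V$, $\g x\in[0,1]^I$ and $q\in(0,1)$.
\end{thm}

Margins of $\Lambda_{\rm HR}$ are again \HR{} exponent measures \citep[Example~7]{eh2020}, so margins of $\g L$ are again \HR{} L\'evy processes. When all weights are positive, as they are for Ising weights, Theorem~\ref{thm:second} thus applies to every orthant of every bivariate and trivariate margin. This is the form used by \citet{bev2026} to prove consistency of their variogram and graph estimators.

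\section{Conclusion}

The uniform small-time approximation follows from two facts. The mass that the large jumps assign to a rectangle has a Lipschitz gradient under translations, and the rest of the process has an explicit moment generating function. The resulting proof is the same in every dimension, with or without a Brownian part. Since its constant is explicit, it also gives uniformity over any family of processes for which $d$, $K$, $M$, $m_j$ and $v_j$ are bounded.

\appendix

\section{Proof of the small-time bound}\label{app:main}

\subsection{The mass of a shifted rectangle}

\begin{lem}\label{lem:shift}
Let Assumption~\ref{ass:main} hold and let $R$ be any rectangle. Then $g(\g u)=\nu(R-\g u)$ is continuously differentiable, $|\partial_jg|\leq M$ for all $j\in V$, and
\begin{align}\label{eq:taylor}
\big|g(\g u+\g w)-g(\g u)-\g w^\T\nabla g(\g u)\big|\leq M\|\g w\|_1^2,\qquad \g u,\g w\in\R^d.
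\end{align}
\end{lem}

\begin{proof}
Write $R=J_1\times\dots\times J_d$, fix $j\in V$, and let $a\leq b$ be the endpoints of $J_j$. Then
\[
g(\g u)=\int_{a-u_j}^{b-u_j}f(x_j,\g u_{\setminus j})\,\rmd x_j,\qquad
f(x_j,\g u_{\setminus j}):=\int h(\g x)\prod_{i\neq j}\id_{\{x_i\in J_i-u_i\}}\,\rmd\g x_{\setminus j}.
\]
By (a) we have $0\leq f\leq M$, and by (b) the function $f$ is $M$-Lipschitz in $x_j$. It is also $M$-Lipschitz in each $u_i$, $i\neq j$. Indeed, when $u_i$ changes by $s$, the interval $J_i-u_i$ gains a set of length at most $|s|$ and loses a set of length at most $|s|$. Since $h_{i,j}\leq M$, the resulting gain and loss of $f$ both lie in $[0,M|s|]$.

The fundamental theorem of calculus now gives
\[
\partial_jg(\g u)=f(a-u_j,\g u_{\setminus j})-f(b-u_j,\g u_{\setminus j}),
\]
where a term with an infinite endpoint is omitted. Hence $|\partial_jg|\leq M$, and $\partial_jg$ is $2M$-Lipschitz with respect to $\|\cdot\|_1$. In particular, $g$ is continuously differentiable, and the left-hand side of~\eqref{eq:taylor} equals
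\[
\Big|\int_0^1\g w^\T\{\nabla g(\g u+s\g w)-\nabla g(\g u)\}\,\rmd s\Big|\leq\int_0^12Ms\|\g w\|_1^2\,\rmd s=M\|\g w\|_1^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:bev}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\g L=\g X+\g Y$ as in~\eqref{eq:split}. Let $N\sim{\rm Poi}(Kt)$ be the number of jumps of $\g Y$ up to time $t$, and let $g$ be as in Lemma~\ref{lem:shift}, so that $g(\g 0)=\Lambda(R)\leq K$. Distinguishing $N=0$, $N=1$ and $N\geq2$ gives
\begin{align}\label{eq:three}
P\{\g L(t)\in R\}-t\Lambda(R)=e^{-Kt}P\{\g X(t)\in R\}+te^{-Kt}\big\{\e\, g(\g X(t))-g(\g 0)\big\}+r,
\end{align}
where $r=P\{\g L(t)\in R,\,N\geq2\}-t(1-e^{-Kt})g(\g 0)$. Since $P(N\geq2)\leq\e[N(N-1)]=K^2t^2$, both terms of $r$ lie in $[0,K^2t^2]$. Thus $|r|\leq K^2t^2$.

For the second term in~\eqref{eq:three}, put $\g m=(m_j)_{j\in V}$ and apply~\eqref{eq:taylor} with $\g u=t\g m$ and $\g w=\g X(t)-t\g m$. The linear term has mean zero, so
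\begin{align}\label{eq:one}
\big|\e\, g(\g X(t))-g(\g 0)\big|\leq|g(t\g m)-g(\g 0)|+M\,\e\|\g w\|_1^2\leq Mt\sum_{j\in V}\big(|m_j|+dv_j\big),
\end{align}
where we used $|\partial_jg|\leq M$ and $\|\g w\|_1^2\leq d\sum_jw_j^2$.

For the first term, note that some side $J_j$ of $R$ is disjoint from $(-\delta,\delta)$. Hence $R\subseteq\{\g x:\pm x_j\geq2\eps\}$ for one of the two signs. The function $\kappa$ of $X_j$ in~\eqref{eq:mgf} satisfies $\kappa(0)=0$, $\kappa'(0)=m_j$ and $\kappa''(\theta)\leq v_je^{\eps|\theta|}$. Integrating twice yields $\kappa(\theta)\leq|m_j\theta|+v_j\eps^{-2}e^{\eps|\theta|}\leq Ae^{\eps|\theta|}$. If $At\leq1$, choose $\theta\geq0$ with $e^{\eps\theta}=1/(At)$. Markov's inequality then gives
\begin{align}\label{eq:zero}
P\{\g X(t)\in R\}\leq e^{-2\eps\theta}e^{t\kappa(\pm\theta)}\leq eA^2t^2.
\end{align}
If $At>1$, the bound $eA^2t^2$ is trivial. Inserting~\eqref{eq:one} and~\eqref{eq:zero} into~\eqref{eq:three} proves the theorem.
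\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bev}]
Let $\eps=\delta/2$. Take $h=(1-c_\eps)h^{(\eps)}$ if $d=1$, and $h=h^{(\eps)}$ if $d\geq2$. Then $0\leq h\leq\lambda$, with $h=\lambda$ outside $B_\infty(\eps)$, and $h$ is integrable because it vanishes near the origin. For $d=1$, it is bounded and Lipschitz by hypothesis. For $d\geq2$, condition (a) is (i). By (ii) and Tonelli's theorem,
\[
\int|h(\g x+s\g e_j)-h(\g x)|\,\rmd\g x_{\setminus j}\leq|s|\int_0^1\!\!\int|\partial_jh(\g x+us\g e_j)|\,\rmd\g x_{\setminus j}\,\rmd u,
\]
so (iv) implies (b). Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Other proofs}\label{app:other}

Throughout this appendix, $\g L$ is a \HR{} L\'evy process, and $C$ denotes constants that may change from line to line. Define
\[
D_t={\rm diag}(t^{1/\alpha_1},\dots,t^{1/\alpha_d}),\qquad\rho(\g x)=\max_{i\in V}|x_i|^{\alpha_i},\qquad a=\sum_{i\in V}1/\alpha_i.
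\]
Replacing $\g x$ by $D_t\g x$ in~\eqref{eq:HRdens} replaces $\g y$ by $t\g y$. Hence, for all $t>0$ and Borel sets $B$,
\begin{align}\label{eq:scale}
\rho(D_t\g x)=t\rho(\g x),\qquad\lambda(D_t\g x)=t^{-1-a}\lambda(\g x),\qquad\Lambda(D_tB)=t^{-1}\Lambda(B).
\end{align}

\subsection{Proof of Proposition~\ref{prop:HR}}

\begin{proof}
We first show that $\lambda$ is continuously differentiable on $\R^d\setminus\{\g 0\}$. This is clear off the coordinate hyperplanes. Let $\g x^0$ lie on such a hyperplane, with $x^0_k\neq0$ for some $k$. On each open orthant, $\lambda$ equals $\gamma_{\g o}\exp(-\g w^\T\Theta\g w/2)$ times the exponential of an affine function of $\g w=\log\g y$. The quadratic form $\g w^\T\Theta\g w+w_k^2$ is positive definite, and $w_k$ is bounded near $\g x^0$. Writing $\eta=\min_i|x_i|$, we therefore have, near $\g x^0$ and off the hyperplanes,
\[
\lambda\leq Ce^{-\|\g w\|^2/C},\qquad\|\nabla\lambda\|\leq C(1+\|\g w\|)\lambda/\eta,\qquad1/\eta\leq Ce^{C\|\g w\|}.
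\]
It follows that $\lambda+\|\nabla\lambda\|\leq C\eta^2\leq C\|\g x-\g x^0\|^2$ there. As $\lambda$ vanishes on the hyperplanes, it is differentiable with gradient zero at every such point $\g x^0$, and the same bound shows that the gradient is continuous.

By~\eqref{eq:scale} and compactness of $\{\rho=1\}$, we obtain $\lambda\leq C\rho^{-1-a}$ and $|\partial_j\lambda|\leq C\rho^{-1-a-1/\alpha_j}$. For any admissible $c_\eps$, the function $h^{(\eps)}$ is continuously differentiable on $\R^d$ and equals $\lambda$ outside a compact set. Since $\prod_i(1\vee|x_i|)\leq\{1\vee\rho(\g x)\}^a$, we conclude that
\[
h^{(\eps)}(\g x)+\|\nabla h^{(\eps)}(\g x)\|\leq C\{1\vee\rho(\g x)\}^{-1-a}\leq C\prod_{i\in V}(1\vee|x_i|)^{-1-1/a}.
\]
Every factor on the right is bounded and integrable. This gives (i)--(iv), as well as the condition for $d=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

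\begin{proof}
Like \citet{bev2026}, we use self-similarity to pass from large values to small times. We do so once, for the joint survival function, and then read off both the margins and the dependence. After changing signs we may assume $\g o=\g 1$.

By~\eqref{eq:scale}, the infinitely divisible vectors $\g L(t\Delta)$ and $D_t\g L(\Delta)$ have the same L\'evy measure, and neither has a Gaussian part. Thus $\g L(t\Delta)\overset{d}{=}D_t\g L(\Delta)+\bm\beta(t)$ for a deterministic vector $\bm\beta(t)$. If $(\tau_i',0,\Lambda_i)$ is the triplet of $L_i$ and $s=t^{1/\alpha_i}\leq1$, comparing drifts gives
\[
\beta_i(t)=\Delta(t-s)\tau_i'-\Delta s\int_{1<|x|\leq1/s}x\,\Lambda_i(\rmd x).
\]
The density of $\Lambda_i$ is at most $C|x|^{-1-\alpha_i}$. As $t\to0$, the last term is therefore $O(t)$, $O(t\log(1/t))$ or $O(s)$ for $\alpha_i<1$, $\alpha_i=1$ or $\alpha_i>1$, respectively. Hence $\bm\beta(t)=O(t^\zeta)$.

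Let $S(\g z)=P\{\g L(\Delta)>\g z\}$. For $\g z\geq\g 0$ with $\rho(\g z)$ large, put $t=1/\rho(\g z)$ and $R=\{\g x:\g x>D_t\g z\}$. One component of $D_t\g z$ equals $1$, so both $R$ and $R+\bm\beta(t)$ lie in $B_\infty^\complement(1/2)$. By Proposition~\ref{prop:HR}, we may apply Theorem~\ref{thm:main} with $\delta=1/2$ and the gradient bound of Lemma~\ref{lem:shift}. Together with~\eqref{eq:scale}, they give
\begin{align*}
S(\g z)=P\{\g L(t\Delta)\in R+\bm\beta(t)\}&=t\Delta\Lambda(R)+O\big(t\|\bm\beta(t)\|_1+t^2\big)\\
&=\Delta\Lambda(\{\g x:\g x>\g z\})+O(t^{1+\zeta}),
\end{align*}
uniformly in $\g z$. The function $\ell_I$ is homogeneous of degree one. Since $\Lambda_{\rm HR}(y_i>z)=1/z$, it is $1$-Lipschitz in each argument, and $\ell_{\{i\}}(u)=u$. With $I=\{i:z_i>0\}$ and $u_i=\Delta\gamma_{\g 1}c_i^+z_i^{-\alpha_i}$ for $i\in I$, the last display therefore reads
\begin{align}\label{eq:tail}
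S(\g z)=\ell_I(\g u)+O\big(\min_{i\in I}u_i^{1+\zeta}\big)\qquad\text{as }\min_{i\in I}u_i\to0.
\end{align}
In particular, $S(z\g e_i)>0$ for all $z\geq0$. Thus $p=S(\g 0)>0$ and $F_i(z)=1-S(z\g e_i)/p<1$. Moreover, $F_i$ is continuous, because an infinitely divisible law with infinite L\'evy measure has no atoms \citep[Theorem~27.4]{sato}.

Now fix $I$, $\g x$ and $q$ as in the theorem. Both terms in the claim lie in $[0,1]$ and vanish if some $x_i=0$, so we may assume that $q$ is small and $\g x>\g 0$. For $i\in I$ let $z_i$ be the largest solution of $F_i(z_i)=1-qx_i$, and set $z_i=0$ for $i\notin I$. For $i\in I$ we have $z_i\to\infty$, and thus $u_i\to0$, uniformly in $\g x$ as $q\to0$. Applying~\eqref{eq:tail} to $z_i\g e_i$ gives $pqx_i=u_i+O(u_i^{1+\zeta})$, whence $u_i=O(q)$ and $u_i=pqx_i+O(q^{1+\zeta})$. Applying~\eqref{eq:tail} to $\g z$ then gives
\[
P\{F_i(Z_i)>1-qx_i\ \forall i\in I\}=\frac{S(\g z)}{p}=\frac{\ell_I(pq\g x)}{p}+O(q^{1+\zeta})=q\,\ell_I(\g x)+O(q^{1+\zeta}).\qedhere
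\]
\end{proof}

\end{document}
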